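# A strongly polynomial approximation scheme in time O(n log n) + Õ(ε^(−5/3)) for the two-parallel capacitated machines scheduling problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimisation of the total flow-time of $n$ jobs on two identical machines, one of which is available only until a given time $T_1$. Kacem, Lanuel and Sahnoune gave a strongly Fully Polynomial Time Approximation Scheme (FPTAS) for this problem with running time $O(n^3/\varepsilon^2)$, and known techniques reduce this to $O(n^2/\varepsilon)$. We give a deterministic, strongly polynomial scheme that uses $O(n\log n+\varepsilon^{-5/3}\log^{O(1)}(2/\varepsilon))$ operations. The capacity is never exceeded, and a single run serves all values of $T_1$. We also show that, under the Strong Exponential Time Hypothesis, no FPTAS for the problem has an exponent of $1/\varepsilon$ smaller than 1.

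**Keywords:** scheduling; availability constraint; total flow-time; FPTAS; dynamic programming; conditional lower bound.

## 1 Introduction

Total flow-time is easy to minimise on identical machines that are always available. A single availability constraint makes the problem NP-hard, so it is natural to ask how quickly a nearly optimal schedule can be found. Schmidt (2000) surveys models of this kind.

This paper concerns two machines, the first of which stops at time $T_1$. Lee and Liman (1993) obtained a $3/2$-approximation for this case, and Liao et al. (2009) solved it by branch and bound. The closest work to ours is the $O(n^3/\varepsilon^2)$ scheme of Kacem et al. (2011), which was extended to weighted jobs by Kacem et al. (2017). The problem is also a special symmetric quadratic knapsack problem, a class studied by Kellerer and Strusevich (2010) and Xu (2012). Kellerer and Strusevich (2013) gave schemes that are quadratic in $n$ for convex half-products with a knapsack constraint. For our problem, this line of work leads to the bound $O(n^2/\varepsilon)$, the best we know from the published literature. Its short derivation is recalled in Section 3.

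We obtain the running time $O(n\log n+\varepsilon^{-5/3}\log^{O(1)}(2/\varepsilon))$. For $\varepsilon=1/n$, the two earlier bounds are $n^5$ and $n^3$, while ours is $n^{5/3}$ up to logarithms. The new bound is below $n^2/\varepsilon$ once $n$ exceeds $\varepsilon^{-1/3}$ by a polylogarithmic factor. For smaller $n$, one can run the older method instead. For the ordinary knapsack problem, exponents of $1/\varepsilon$ below 2 have only recently been reached, through fast general $(\min,+)$-convolution (Alman and Vassilevska Williams, 2026; Chen et al., 2026). Our scheme does not use those results. It rests on a structural property: in a suitable nearly optimal schedule, the assignment of jobs seldom changes its pattern at places where the two machines are far from balanced.

As usual, an FPTAS returns a feasible solution of value at most $1+\varepsilon$ times the optimum, in time polynomial in $1/\varepsilon$ and the input size. It is strongly polynomial if the number of arithmetic operations and comparisons is polynomial in $n$ and $1/\varepsilon$ alone, and all numbers have polynomial length. We assume $0<\varepsilon\le1$.

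Section 2 reformulates the problem and proves the lower bound. Section 3 sets up the dynamic program. Section 4 describes and analyses the scheme, and Section 5 lists the remaining questions.

## 2 Flow-time minimisation on two machines with a capacity

We index the jobs from the longest to the shortest, so that $p_1\ge\dots\ge p_n>0$. Put $p_{n+1}=0$ and
$$\Delta_k=p_k-p_{k+1},\qquad R_k=\sum_{j>k}p_j,\qquad U=\sum_k kp_k=\sum_k\Delta_k\frac{k(k+1)}2 .$$
We write $(l,r]=\{l+1,\dots,r\}$ and call $0,1,\dots,n$ *positions*.

Each machine may be assumed to process its shortest jobs first (Smith, 1956). A schedule is therefore a set $S$ of jobs assigned to the first machine $M_1$, with the others going to $M_2$. It is feasible if its *load* $p(S)=\sum_{j\in S}p_j$ is at most $T_1$. Let $F(S)$ be its total flow-time, and let $F^*$ be the optimum.

The *walk* of $S$ is the sequence $h_k=k-2|S\cap(0,k]|$, for $0\le k\le n$. It starts at 0, goes up by one at each job of $M_2$, and goes down by one at each job of $M_1$. Define
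$$L(h)=\sum_k\Delta_kh_k,\qquad Q(h)=\sum_k\Delta_kh_k^2 .$$
Compared with the one-machine value $U$, separating two jobs saves the smaller of their processing times. Hence
$$F(S)=U-\sum_{i\in S,\,j\notin S}\min\{p_i,p_j\}=U-\frac14\sum_k\Delta_kk^2+\frac{Q(h)}4,\qquad p(S)=\frac{R_0-L(h)}2. \tag{1}$$
The problem is thus to minimise $Q(h)$ over all walks with $L(h)\ge R_0-2T_1$.

**Proposition 1:** *Under the Strong Exponential Time Hypothesis, the problem has no FPTAS with running time $n^{O(1)}\varepsilon^{-(1-\beta)}$ for any fixed $0<\beta<1$.*

**Proof:** Abboud et al. (2022) proved the following under this hypothesis. For every $\beta>0$ there is $\xi>0$ such that Subset Sum with $m$ items and target $Y$ cannot be solved in time $O(Y^{1-\beta}2^{\xi m})$.

Take positive integers $s_1,\dots,s_m\le Y$ with sum $\Sigma\ge Y$. Let $n=2m+2$, $\Delta_{2i+1}=s_i$ for $1\le i\le m$, and $\Delta_n=1$, with all other $\Delta_k$ equal to zero. Let $T_1=\sum_i is_i+m-Y$. Feasibility then means $L(h)\ge\Sigma+2Y+2$. Since $h_{2i+1}$ is odd, every feasible walk satisfies
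$$Q(h)=\sum_k\Delta_k(h_k-2)^2+4L(h)-4(\Sigma+1)\ge\Sigma+8Y+4 .$$
Equality holds exactly when $h_n=2$, each $h_{2i+1}$ is 1 or 3, and the items with $h_{2i+1}=3$ sum to $Y$. Every choice of these values in $\{1,3\}$ extends to a walk with height 2 at all positive even positions. So the optimum decides the Subset Sum instance.

Flow-times are integers bounded by $U=O(m^3Y)$. With $\varepsilon=1/(2U)$, the scheme would therefore find the optimum in time $m^{O(1)}Y^{1-\beta}$. □

From now on, time is scaled so that $U=1$. Then $\sum_k\Delta_kk^2\le2$, and
$$\tfrac12\le F(S)\le1,\qquad k^2p_k\le2,\qquad kR_k\le1,\qquad R_k\le\sqrt{2p_{k+1}}. \tag{2}$$
The last inequality follows from $R_k=\sum_{i>k}\Delta_i(i-k)$ and the Cauchy–Schwarz inequality.

## 3 Dynamic programming algorithm

Jobs are assigned from the shortest to the longest. The *state* of a set $S\subseteq(k,n]$ at position $k$ is $[t,f]=[p(S),F(S)]$. Thus $f$ counts the unassigned jobs $1,\dots,k$ as if they were on $M_2$. For $A\subseteq(0,k]$, equation (1) shows that the state of the *extension* $S\cup A$ is
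$$[\,t+p(A),\ \ f+2|A|\,t+F(A)-1\,]. \tag{3}$$
Also $F(\{j\})=1-(j-1)p_j-R_j$. An exact algorithm starts from $[0,1]$ and, for $k=n,\dots,1$, extends every state by $\emptyset$ and by $\{k\}$.

We say that $[t',f']$ is an *$e$-approximation* of $[t,f]$ if $t'\le t$ and $f'\le f+e$. We use the same term for the corresponding sets. By (3), this relation is preserved when both sets are extended by the same $A$. Suppose that each step keeps only a state of least load in each interval of $f$ of length $\varepsilon/(2n)$, in the manner of Ibarra and Kim (1975). The total error is then at most $\varepsilon/2\le\varepsilon F^*$, and the time is $O(n^2/\varepsilon)$.

To do better, we measure how unbalanced a state is. For a set $S$ with walk $h$, let
$$d_k=\sum_{i>k}\Delta_i(h_i-h_k)=R_k-2p(S\cap(k,n]),\qquad V_k=\sum_{i>k}\Delta_i(h_i-h_k)^2 ,$$
and call $\omega_k=(2k|d_k|+V_k)/4$ the *deviation* at $k$. These three quantities depend only on $S\cap(k,n]$. Let $[t,f]$ be the state of that set, and let $G_k=1-\frac14\sum_{i>k}\Delta_i(i^2-k^2)$. By (1), $f=G_k+(2kd_k+V_k)/4$. Therefore
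$$\omega_k=f-G_k+k\max\{0,\,2t-R_k\}. \tag{4}$$
So the deviation can be computed from the state, and passing to an $e$-approximation increases it by at most $e$. From (2) and the Cauchy–Schwarz inequality, we also have
$$|f-G_k|\le\omega_k\le1,\qquad V_k\le2,\qquad d_k^2\le p_{k+1}V_k\le4p_{k+1}\omega_k. \tag{5}$$

## 4 FPTAS

### 4.1 Description

The scheme assigns whole intervals of jobs in one step. It trims each state with a precision proportional to its deviation, and it allows more states at some intervals than at others.

Let $\kappa\ge2$ be the least power of two such that $K=\kappa^3\ge C\varepsilon^{-1}\log_2^5(2/\varepsilon)$, where $C$ is a sufficiently large absolute constant. Put $\Lambda=\log_2K$. In the lemmas below, all implied constants are absolute and independent of $C$.

**Classes and anchors.** For $N=1,2,4,\dots,K/2$, *class $N$* consists of the jobs with
$$\frac1{4N^2}<p_j\le\frac1{N^2}.$$
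It is an interval of indices, all smaller than $3N$ by (2). Empty classes are ignored. The remaining jobs, which have $p_j\le1/K^2$, form the *tail* $(n_0,n]$. Note that $n_0=O(K)$.

An index $k$ of class $N$ is *large* if $\Delta_k>1/(KN)$. The class has at most $K/N$ large indices. The *anchors* are 0, the large indices, and the last index of each class. A *segment* is the range of positions between two consecutive anchors. Let $\nu(k)$ be one plus the distance from $k$ to the nearest anchor.

**Nodes and blocks.** For an interval $I=(l,r]$ inside class $N$, write $w=r-l$ and $\sigma=p_{l+1}-p_r$. Call $I$ a *block* if $w\sigma\le1/K^2$. Starting from the whole class, split each interval that is not a block into two halves whose sizes differ by at most one. The resulting intervals are the *nodes* of a binary tree of depth $O(\Lambda)$.

The four *patterns* of a node $I$ are $\emptyset$, $I$, its odd jobs and its even jobs. Its *scales* are the powers of two in $[w/N,4]$, with negative exponents allowed. There are $O(\Lambda)$ scales.

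**Budgets.** For each $x=1,2,4,\dots,N$, cut class $N$ into consecutive *$x$-stretches* of $x$ jobs, the last one possibly shorter. There are at most $3N/x$ of them. Let $m_x(k)$ be one plus the number of large indices $i\ge k$ in the $x$-stretch containing $k$. Define
$$\bar q=\frac{\kappa^5}{\min\{N,\kappa^2\}},\qquad q_k=\kappa^5\sum_x\frac{x}{N\,m_x(k)\,\nu(k)},\qquad q(I)=\bar q+\max_{k\in I^+}q_k, \tag{6}$$
where $I^+$ is the parent of $I$, or $I$ itself if $I$ is the root. Observe that $q(I)\ge\bar q\ge K$.

**Algorithm $A_\varepsilon$**

(i) Start with empty lists $\mathcal U_0,\dots,\mathcal U_{n_0}$. For every $j\in\{n_0,\dots,n\}$, form the four sets consisting of all or none of $(n_0,j]$, together with the odd or the even jobs of $(j,n]$. For each interval of $f$ of length $1/K$, put into $\mathcal U_{n_0}$ a state of least load among these.

(ii) For $r=n_0,\dots,1$, for every node $I=(l,r]$ and every scale $Z$ of $I$, let $\delta=Z/q(I)$ and let $\mathcal V$ be the set of states in $\mathcal U_r$ with $\omega_r\le Z$. If $\mathcal V\ne\emptyset$:

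1. For each value of $\lceil(f-G_r)/\delta\rceil$, select a state of $\mathcal V$ with least load. Put its extensions by the four patterns of $I$ into $\mathcal U_l$.
2. If $I$ is a block, also run Procedure $P$.

(iii) For each interval of $f$ of length $\varepsilon/4$, return a state of $\mathcal U_0$ with least load.

**Procedure $P$**

(i) Let $t_0$ be the least load in $\mathcal V$. Put
$$\varphi(t)=\frac{(t-t_0)^2}{p_r},\qquad\gamma=R_r+rp_r-2t_0,\qquad\alpha(c)=p((r-c,r]).$$
For $[t,f]\in\mathcal V$ and $0\le c\le w$, the pair $([t,f],c)$ has *load* $t+\alpha(c)$ and *key* $f-G_r-\varphi(t)-\gamma c$.

(ii) If $w\gamma\le\delta$, put $a=w+1$, $s=1$ and $\delta'=\delta$. Otherwise put $a=\lceil\delta/\gamma\rceil$, $s=\lceil a\gamma/\delta\rceil$ and $\delta'=a\gamma/s$. In both cases, $\delta/2\le\delta'\le\delta$.

(iii) Consider the pairs in which $c$ is a multiple of $a$, and give each the *label* $\lceil\text{key}/\delta'\rceil$. For each label, select a pair of least load and put the extension of its state by $(r-c,r]$ into $\mathcal U_l$.

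Every stored state is the exact state of a set of jobs, which can be recovered in $O(n)$ time by following pointers. The algorithm does not read $T_1$.

**Theorem 2:** *Algorithm $A_\varepsilon$ can be implemented with $O(n\log n+\varepsilon^{-5/3}\log^{18}(2/\varepsilon))$ arithmetic operations and comparisons. It returns $O(1/\varepsilon)$ states. For every $T_1\ge0$, one of them satisfies $t\le T_1$ and $f\le(1+\varepsilon)F^*$. In particular, choosing the best feasible returned state gives a deterministic, strongly polynomial FPTAS.*

### 4.2 Proof of the theorem

Lemma 3 bounds the running time, and Lemma 4 bounds the error of one step. Lemmas 5–9 provide a nearly optimal schedule along which these errors have a small sum.

**Lemma 3:** *Algorithm $A_\varepsilon$ can be implemented with $O(n\log n+K^{5/3}\Lambda^9)$ operations.*

**Proof:** We first bound the budgets in class $N$. The nodes of a given depth are disjoint, so by Cauchy–Schwarz their values $\sqrt{w\sigma}$ sum to at most $\sqrt{3N\cdot N^{-2}}$. Hence $O(K/\sqrt N)$ of them are not blocks. The tree also has at most $6N$ nodes in all. Since $K/\sqrt N\le\kappa^2$ when $N\ge\kappa^2$, the number of nodes is $O(\Lambda\min\{N,\kappa^2\})$.

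The indices of an $x$-stretch that share a value of $m_x$ lie in one segment, where the numbers $1/\nu(k)$ sum to $O(\Lambda)$. So $\sum_k1/(m_x(k)\nu(k))=O(\Lambda^2)$ on each stretch, and $\sum_kq_k=O(\kappa^5\Lambda^3)$ on the class. Each index belongs to $I^+$ for $O(\Lambda)$ nodes $I$. Summing over all classes gives
$$\sum_Iq(I)=O(\kappa^5\Lambda^5). \tag{7}$$

Next, fix a node and a scale. By (5), Step (ii.1) selects $O(q(I))$ states. In Procedure $P$, inequality (5) gives $|R_r-2t|\le2\sqrt{p_rZ}$ for all states of $\mathcal V$. Together with (2), this yields
$$0\le t-t_0\le2\sqrt{p_rZ},\qquad0\le\varphi(t)\le4Z,\qquad w|\gamma|\le w(R_r+rp_r)=O(w/N)=O(Z). \tag{8}$$
All keys therefore have absolute value $O(Z)$, and there are $O(q(I))$ labels.

The pairs need not be enumerated. Let $\tau(i)$ be the least load of a pair with $c=0$ and label $i$, with a large dummy value if there is none. Increasing $c$ by $a$ lowers the label by exactly $s$. The least load for label $i$ is thus
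$$\min_{0\le j\le w/a}\{\tau(i+js)+\alpha(ja)\}.$$
The sequence $\alpha(ja)$ is convex in $j$, and $js=O(q(I))$. On each residue class modulo $s$, this is a $(\min,+)$-convolution of an arbitrary sequence with a convex sequence. Such a convolution, with its minimisers, is computed in linear time by the matrix searching algorithm of Aggarwal et al. (1987). This use of residues and convexity comes from knapsack algorithms (Kellerer and Pferschy, 2004; Axiotis and Tzamos, 2019). Once $\tau$ is known, the procedure thus takes $O(q(I))$ operations.

By (7), all lists together receive $O(\kappa^5\Lambda^6)$ states. Each state is examined for $O(\Lambda)$ nodes and $O(\Lambda)$ scales. Every integer part that we take has magnitude $K^{O(1)}$, so it can be found by binary search in $O(\Lambda)$ operations. Step (ii) therefore costs $O(\kappa^5\Lambda^9)$, and this also covers Step (iii).

The values $p(A)$ and $F(A)$ needed at a node are obtained in $O(w)$ operations by adding jobs one at a time with (3). In the same way, all $O(n)$ states of Step (i) are obtained in $O(n)$ operations. Sorting the jobs and these states costs $O(n\log n)$. The remaining preparation costs $O(n+K\Lambda)$. All numbers have polynomial length. □

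**Lemma 4:** *Let $I=(l,r]$ be a node of class $N$. Let $S\subseteq(r,n]$ have its state in $\mathcal U_r$, with deviation $\omega$, and let $A\subseteq I$.*

*(a) If $A$ is a pattern, then $\mathcal U_l$ contains an $e$-approximation of $S\cup A$ with $e=O((\omega+w/N)/q(I))$.*

*(b) If $I$ is a block, the same holds for every $A$, with $e$ increased by $O(N/K^2)$.*

**Proof:** Take the least scale $Z\ge\omega$. Then $Z\le2(\omega+w/N)$, and the state of $S$ belongs to $\mathcal V$. Step (ii.1) selects a $\delta$-approximation of it, which proves (a).

For (b), consider any state $[t,f]\in\mathcal V$ and any $A\subseteq I$ with $|A|=c$. In formula (1) for $F(A)$, the jobs after $r$ contribute $cR_r$. Each of the other $c(r-c)$ terms lies in $[p_r,p_r+\sigma]$. By (3), the flow-time of the extension is
$$f+2ct-cR_r-c(r-c)p_r\pm O(Nw\sigma)=G_r+\text{key}+\varphi(t+cp_r)\pm O(Nw\sigma).$$
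We have $0\le p(A)-cp_r\le w\sigma$. Between $t+cp_r$ and $t+p(A)$, the derivative of $\varphi$ is at most $4\sqrt{Z/p_r}+8w=O(N)$, by (8). Since $w\sigma\le1/K^2$, the flow-time of the extension equals
$$G_r+\text{key}+\varphi(t+p(A))\pm O(N/K^2). \tag{9}$$

Now take the given $S$ and $A$. Rounding $c$ down to a multiple of $a$ raises the key by at most $\delta$ and does not raise the load. The pair selected for the resulting label has a key at most $2\delta$ above the original key. Its load is at most $t+\alpha(c)\le t+p(A)$. As $\varphi$ is increasing on $[t_0,\infty)$, applying (9) to both extensions proves (b). □

The next lemma adapts to walks the greedy rounding and reduced-cost argument familiar from the knapsack problem (see Balas and Zemel, 1980). For integers $\lambda$ and $-1\le j\le n$, define
$$z^{\lambda,j}_k=\begin{cases}\lambda&\text{if }k\equiv\lambda\pmod2,\\ \lambda+1&\text{if }k\not\equiv\lambda\pmod 2\text{ and }k\le j,\\ \lambda-1&\text{otherwise.}\end{cases}$$
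This sequence has steps $\pm1$, and its $k$th term has the parity of $k$. Pointwise minima and maxima preserve these two properties.

**Lemma 5:** *Let $h$ be a walk and let $B$ be a set of positions containing 0. Let $h^-$ and $h^+$ be the pointwise lowest and highest walks that agree with $h$ on $B$. There are $\lambda$ and $j$ such that the walk $h'=\max\{h^-,\min\{h^+,z^{\lambda,j}\}\}$ satisfies $L(h')\ge L(h)$ and*
$$Q(h')\le Q(h)-\sum_k\Delta_k\rho_k+4\max_{k\notin B}k\Delta_k,\qquad\text{where }\rho_k=(h_k-\lambda)^2-(h'_k-\lambda)^2 .$$
*An empty maximum is zero. Moreover, $|h'_k-\lambda|\le|h''_k-\lambda|$ for every $k$ and every walk $h''$ that agrees with $h$ on $B$. In particular, $\rho_k\ge0$.*

**Proof:** Among the integers in $[h_k^-,h_k^+]$ with the parity of $k$, the value $h'_k$ is a closest one to $\lambda$. This gives the last assertions for all $\lambda$ and $j$.

Let $\lambda$ run from $-n-1$ to $n+1$ and, for each $\lambda$, let $j$ run from $-1$ to $n$. Since $z^{\lambda,n}=z^{\lambda+1,-1}$, the walk $h'$ rises from $h^-$ to $h^+$ one position at a time. Each change moves some position $k\notin B$ from $\lambda-1$ to $\lambda+1$, which forces $|\lambda|\le k$.

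Stop as soon as $L(h')\ge L(h)$. Then either $L(h')=L(h)$, or $0<L(h')-L(h)\le2\Delta_k$ for the position $k$ just changed. The result follows from the identity
$$Q(h')-Q(h)=-\sum_k\Delta_k\rho_k+2\lambda\,(L(h')-L(h)).\qquad\square$$

Call an index $b$ with $2\le b\le\min\{n_0,n-1\}$ a *break* of a schedule if jobs $b-1$ and $b+1$ are on different machines. If a node contains no break, the schedule follows a pattern on that node.

**Lemma 6:** *There is an absolute constant $C_1$ such that, for every $T_1\ge 0$, some feasible schedule $S$ with $F(S)\le F^*+O(1/K)$ has the following properties.*

*(a) The set $S\cap(n_0,n]$ is one of the sets formed in Step (i).*

*(b) Each segment contains $O(1)$ breaks. Hence class $N$ contains $O(\min\{N,K/N\})$ breaks.*

*(c) If $b_1<\dots<b_{C_1}$ are breaks with $\nu(b_i)\ge\nu$ for all $i$, then $(b_1,b_{C_1}]$ contains at least $\nu$ jobs of each machine.*

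**Proof:** Apply Lemma 5 to an optimal walk with $B=\{0,\dots,n_0\}$. In the tail, $k\Delta_k\le kp_k\le\sqrt2/K$ by (2), so the loss is $O(1/K)$.

Then replace $z^{\lambda,j}$ by $z^{\lambda,n}$. This raises some tail positions from $\lambda-1$ to $\lambda+1$ and preserves feasibility. If $k$ is the first such position, then $|\lambda|\le k$, and $Q$ grows by at most $4kp_k=O(1/K)$. On the tail, $h^-$ and $h^+$ are straight lines. The new walk follows one of them until it meets the alternating sequence $z^{\lambda,n}$, and follows that sequence afterwards. This gives (a).

Apply Lemma 5 again, with $B$ consisting of the anchors and the tail. Every other index has $k\Delta_k\le3/K$, so the loss is again $O(1/K)$. Let $S$ be the resulting schedule, $h$ its walk, and $z=z^{\lambda_0,j_0}$ the sequence used.

On a segment, $h^-$ is the maximum of two lines of slopes $\pm1$, and $h^+$ is the minimum of two such lines. The difference between such a line and any sequence with steps $\pm1$ is monotone. The segment therefore splits into $O(1)$ intervals, on each of which $h$ equals one of the four lines or $z$. The steps of $z$ alternate except near $j_0$. This proves (b).

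For (c), suppose first that $\nu\le10$. Each break $b$ supplies one job of each machine among $b\pm1$, and each job is supplied at most twice. So a large $C_1$ suffices.

Now let $\nu>10$. By (b), for large $C_1$ we can choose six of the breaks in six different segments contained in $[b_1,b_{C_1}]$. Each of these segments has length at least $2(\nu-1)$.

Suppose that a chosen break has $h_b\le\lambda_0-4$. Within distance 2 of $b$ we have $h<z$, and so $h=h^+$ there. Since $b$ is a break, $h^+$ has its peak at $b-1$ or $b$. Hence $h=h^+<z$ on the whole segment, which then contains at least $\nu-2$ jobs of each machine. The case $h_b\ge\lambda_0+4$ is symmetric. Two segments of these kinds prove (c).

Otherwise, five of the chosen breaks satisfy $|h_b-\lambda_0|\le3$. Between the first and the last of them, the walk makes at least $6(\nu-1)$ steps and its height changes by at most 6. So it makes at least $3\nu-6\ge\nu$ steps in each direction. □

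Fix $T_1$ and this schedule $S$. From now on, $h$, $d_k$, $V_k$, $\omega_k$ and the breaks refer to $S$. In the next three lemmas, we also fix a class $N$, written $(u,v]$.

Apply Lemma 5 to $h$ with $B=\{0,\dots,u\}$, obtaining $\lambda$, $h'$ and the numbers $\rho_k\ge0$. The walk $h'$ is feasible, so $Q(h')\ge Q(h)-O(1/K)$. Also $k\Delta_k\le\sqrt2/N$ for all $k>u$, by (2). Consequently,
$$\sum_k\Delta_k\rho_k=O(1/N). \tag{10}$$
For $u\le k\le v$, put
$$y_k=|h_k-\lambda|,\qquad D_k=N^2|d_k|,\qquad X_k=1+D_k+\frac{\min\{y_k,N\}^2}N .$$
Between consecutive positions, $y_k$ and $N^2d_k$ change by at most 1. Hence $X_k$ changes by at most 3.

**Lemma 7:** *Let $u\le k\le v$.*

*(a) We have $D_k\le2N$, $X_k=O(\min\{y_k,N\}+\sqrt N)$ and $\omega_k=O(X_k/N)$.*

*(b) If $(u,k]$ contains at least $s$ jobs of each machine and $y_k\ge2s$, then $\rho_k\ge2sy_k$.*

**Proof:** Consider the walk that follows $h$ up to $k$ and then alternates between $h_k+1$ and $h_k$. It agrees with $h$ on $B$, so $|h'_i-\lambda|\le y_k+1$ for all $i>k$. Thus $(h_i-\lambda)^2\le(y_k+1)^2+\rho_i$ for $i>k$. By (10) and $p_{k+1}\le1/N^2$,
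$$V_k\le2\sum_{i>k}\Delta_i\big((h_i-\lambda)^2+y_k^2\big)=O\Big(\frac{y_k^2+N}{N^2}\Big).$$
Since $V_k\le2$, we may replace $y_k$ by $\min\{y_k,N\}$ in this bound. Part (a) now follows from $D_k\le N\sqrt{V_k}$, which holds by (5), and from $k<3N$.

For (b), moving $s$ suitable jobs of $(u,k]$ to the other machine brings $h_k$ closer to $\lambda$ by $2s$. It does not alter the walk on $B$. Hence $\rho_k\ge y_k^2-(y_k-2s)^2\ge2sy_k$. □

**Lemma 8:** *For every $x\ge1$, the class contains $O(N/x+\sqrt{K/x}+x)$ breaks $b$ with $D_b\ge x$.*

**Proof:** Let $C_2\ge16$ be a large constant. If $x\le C_2\max\{1,N^2/K\}$, Lemma 6(b) already gives the bound $O(N/x)$. By Lemma 7(a), we may therefore assume
$$C_2\max\{1,N^2/K\}<x\le2N.$$

Put $\eta=1/16$. Cut the class greedily into consecutive *pieces*, each with at most $\eta x$ jobs whose processing times differ by at most $\eta x/N^3$. There are $O(N/x)$ pieces.

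We first count the breaks with $d_b\ge x/N^2$. Call a piece *active* if it contains such a break and has jobs on both machines. A piece lying entirely on one machine contains at most two breaks, so only active pieces matter. Among their jobs on $M_2$, choose $j$ with the greatest height $H=h_j$, and let $J_0$ be its piece. Then $|H|\le3N$ and $d_j\ge(1-\eta)x/N^2$.

In any other active piece $J$, repeatedly exchange the machines of a job $i$ on $M_1$ and the job $i+1$ on $M_2$, where $i,i+1\in J$, until no such pair remains. One exchange raises $h_i$ by 2 and increases $L$ by $2\Delta_i$, where $\Delta_i\le\eta x/N^3$. The height at the end of $J$ is unchanged and is at most $H+\eta x$. So all heights in $J$ stay at most $H+2\eta x$, and one exchange changes $Q$ by at most $4\Delta_i(H+2\eta x)$. The sum of $\Delta_i$ over all exchanges in $J$ is
$$W_J=\sum_{i\in J}\Delta_i\min\big\{\,|J\cap S\cap(0,i]|,\ |(J\setminus S)\cap(i,n]|\,\big\}.$$
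We claim that
$$\sum_{J\ne J_0\text{ active}}W_J<p_j\le\frac1{N^2}. \tag{11}$$

Suppose not. Move job $j$ to $M_1$. All heights from $j$ onwards fall by 2, so $L$ changes by $-2p_j$ and $Q$ changes by $-4(d_j+p_j(H-1))$. The above bounds on heights remain valid. Now perform exchanges until the sum $W$ of their values $\Delta_i$ first reaches $p_j$. The resulting walk is feasible, and $|W-p_j|\le\eta x/N^3$. Using $|H+2\eta x|\le4N$ and $\eta x\ge1$, the total change in $F$ is at most
$$(W-p_j)(H+2\eta x)+p_j(2\eta x+1)-d_j\le\big(4\eta+3\eta-(1-\eta)\big)\frac x{N^2}=-\frac x{2N^2}<-\frac{C_2}{2K}.$$
For large $C_2$, this contradicts $F(S)\le F^*+O(1/K)$. So (11) holds.

Let $r_J$ be the number of breaks in $J$, and suppose that it exceeds a sufficiently large constant. Split these breaks into three consecutive groups of nearly equal size. The first group supplies $\Omega(r_J)$ jobs of $J\cap S$ before the middle group. The last supplies $\Omega(r_J)$ jobs of $J\setminus S$ after it. By Lemma 6(b), the middle group spans $\Omega(r_J)$ large indices. Hence $W_J=\Omega(r_J^2/(KN))$.

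By (11), the active pieces of this kind other than $J_0$ satisfy $\sum r_J^2=O(K/N)$. There are $O(N/x)$ of them, so Cauchy–Schwarz gives $\sum r_J=O(\sqrt{K/x})$. The piece $J_0$ contributes at most $x$ breaks, and the remaining pieces contribute $O(N/x)$.

For the breaks with $d_b\le-x/N^2$, interchange the two machines in this argument. The move of job $j$ now lowers the load of $M_1$, and the exchanges raise it. We therefore stop one exchange earlier, so that $W\le p_j$ and the schedule stays feasible. The bound on $|W-p_j|$, and hence every estimate, is unchanged. □

**Lemma 9:** *The breaks $b$ of class $N$ satisfy*
$$\sum_b\frac{X_b}{\bar q+q_b}=O\Big(\frac{\Lambda^3N}K\Big).$$

**Proof:** If $N<\kappa$, there are at most $3N$ breaks, each with $X_b=O(N)$, and $\bar q=\kappa^5/N$. The sum is then $O(N^3/\kappa^5)=O(N/K)$. So let $N\ge\kappa$. We divide the breaks into three cases.

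*1st case: $y_b>4\max\{\kappa,\sqrt N\}$.* Let $x$ be the largest power of two not exceeding $\min\{N,y_b/4\}$. Then $x\ge\kappa$, and $X_b=O(x)$ by Lemma 7(a). Also $y_i\ge3x$ throughout the $x$-stretch containing $b$. Let $m$ and $\nu$ be the powers of two with
$$m\le m_x(b)<2m,\qquad\nu\le\nu(b)<2\nu.$$
Call $(x,m,\nu)$ the *type* of $b$. There are $O(\Lambda^3)$ types. Fix one, and let $r_J$ be the number of its breaks in an $x$-stretch $J$.

If $m=1$, these breaks lie in one segment, so $r_J=O(1)$. Suppose that $m\ge2$ and $r_J>0$. By Lemma 6(c), the part of $J$ up to the last of these breaks contains at least $s=\nu\lfloor r_J/C_1\rfloor$ jobs of each machine. In particular, $s\le x$. At or after that break, $J$ has at least $m-1\ge m/2$ large indices $i$. By Lemma 7(b), each satisfies $\Delta_i\rho_i\ge6sx/(KN)$. Then (10) gives
$$\sum_J\lfloor r_J/C_1\rfloor=O\Big(\frac K{xm\nu}\Big).$$
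For every $m$, the type therefore has $O(N/x+K/(xm\nu))$ breaks. By (6), each of them has $\bar q+q_b\ge K+\kappa^5x/(4Nm\nu)$. The type contributes
$$O(x)\left(\frac Nx\cdot\frac1K+\frac K{xm\nu}\cdot\frac{Nm\nu}{\kappa^5x}\right)=O\Big(\frac NK+\frac N{\kappa^2x}\Big)=O\Big(\frac NK\Big).$$

*2nd case: $N\ge\kappa^2$ and $y_b\le4\sqrt N$.* There are $O(K/N)$ breaks, each with $X_b=O(\sqrt N)$, and $\bar q=K$. They contribute $O(1/\sqrt N)$. This is $O(N/K)$, because $N^{3/2}\ge K$.

*3rd case: $N<\kappa^2$ and $y_b\le4\kappa$.* There are at most $3N$ breaks, so
$$\sum_b(X_b-D_b)\le3N\Big(1+\frac{16\kappa^2}N\Big)=O(\kappa^2).$$
Lemma 7(a) gives $D_b=O(\kappa)$. For a power of two $x$ with $1\le x=O(\kappa)$, Lemma 8 shows that the values $D_b\in[x,2x)$ sum to
$$O(N+\sqrt{Kx}+x^2)=O(\kappa^2).$$
The values $D_b<1$ sum to at most $3N$. Hence $\sum_bX_b=O(\Lambda\kappa^2)$. Dividing by $\bar q=\kappa^5/N$ gives $O(\Lambda N/K)$. □

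We can now prove the theorem. In each class, descend from the root, stopping at a node if it contains no break or is a block. The nodes *chosen* in this way partition $(0,n_0]$. We follow them from right to left and show that, at each boundary $r$, the list $\mathcal U_r$ contains an $e_r$-approximation of $S\cap(r,n]$.

By Lemma 6(a), we can take $e_{n_0}=1/K$. Let $I=(l,r]$ be a chosen node of class $N$. By (4), the approximating state at $r$ has deviation at most $\omega_r+e_r$. Apply Lemma 4 to it with $A=S\cap I$. Together with (3), this shows that we can take
$$e_l=\Big(1+\frac{C_3}K\Big)e_r+C_3\,\frac{\omega_r+w/N}{q(I)}+C_3\,\chi_I\frac N{K^2}. \tag{12}$$
Here $C_3$ is an absolute constant, and $\chi_I$ is 1 if $I$ contains a break and 0 otherwise. There are at most $n_0=O(K)$ chosen nodes, so the factors $1+C_3/K$ have a bounded product. It remains to sum the other two terms over a class.

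By Lemma 6(b), the last terms sum to $O(1/K)$. If the root is the only chosen node, the middle term is also $O(1/K)$, since $\omega_r\le1$.

Otherwise, the parent of each chosen node $I$ contains a break $b$. That parent has at most $3w$ jobs, so $X_r\le X_b+9w$. Moreover, $q(I)\ge\bar q+q_b$, and each break is used for $O(\Lambda)$ chosen nodes. Lemmas 7(a) and 9 give
$$\sum_I\frac{\omega_r+w/N}{q(I)}=O\Big(\frac1N\Big)\left(\sum_I\frac wK+\Lambda\sum_b\frac{X_b}{\bar q+q_b}\right)=O\Big(\frac{\Lambda^4}K\Big).$$
There are at most $\Lambda$ classes, so $e_0=O(\Lambda^5/K)$. Thus, for $C$ large enough, $\mathcal U_0$ contains a state with
$$t\le p(S)\le T_1,\qquad f\le F^*+O(\Lambda^5/K)\le F^*+\varepsilon/4.$$
Step (iii) returns $O(1/\varepsilon)$ states, including an $(\varepsilon/4)$-approximation of this one. Since $F^*\ge1/2$, that state is feasible and has flow-time at most $(1+\varepsilon)F^*$.

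Finally, $K=O(\varepsilon^{-1}\log^5(2/\varepsilon))$, so Lemma 3 gives the stated running time. Theorem 2 follows. □

## 5 Conclusion

The total flow-time on two machines, one of which is capacitated, can be approximated within $1+\varepsilon$ by a deterministic, strongly polynomial scheme using $O(n\log n+\varepsilon^{-5/3}\log^{O(1)}(2/\varepsilon))$ operations. One run approximates the whole trade-off between the capacity and the flow-time. The result is asymptotic, and we have not tried to reduce the constants or the logarithmic factors.

Under the Strong Exponential Time Hypothesis, the best exponent of $1/\varepsilon$ in a bound of this form lies between 1 and $5/3$. Its exact value remains open. Our analysis also relies on the jobs having equal weights, since this is what makes a schedule a walk with unit steps. It would be interesting to know whether the same running time is possible for weighted jobs.

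## References

Abboud, A., Bringmann, K., Hermelin, D. and Shabtay, D. (2022) 'SETH-based lower bounds for Subset Sum and Bicriteria Path', *ACM Transactions on Algorithms*, Vol. 18, No. 1.

Aggarwal, A., Klawe, M.M., Moran, S., Shor, P. and Wilber, R. (1987) 'Geometric applications of a matrix-searching algorithm', *Algorithmica*, Vol. 2, pp.195–208.

Alman, J. and Vassilevska Williams, V. (2026) 'Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs', arXiv:2610.06783.

Axiotis, K. and Tzamos, C. (2019) 'Capacitated dynamic programming: faster knapsack and graph algorithms', *Proceedings of ICALP 2019*.

Balas, E. and Zemel, E. (1980) 'An algorithm for large zero-one knapsack problems', *Operations Research*, Vol. 28, pp.1130–1154.

Chen, L., Lian, J., Mao, Y. and Zhang, G. (2026) 'From convolution to knapsack approximation', arXiv:2611.22809.

Ibarra, O. and Kim, C.E. (1975) 'Fast approximation algorithms for the knapsack and sum of subset problems', *Journal of the ACM*, Vol. 22, pp.463–468.

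Kacem, I., Lanuel, Y. and Sahnoune, M. (2011) 'Strongly Fully Polynomial Time Approximation Scheme for the two-parallel capacitated machines scheduling problem', *Int. J. Planning and Scheduling*, Vol. 1, Nos. 1/2, pp.32–41.

Kacem, I., Sahnoune, M. and Schmidt, G. (2017) 'Strongly Fully Polynomial Time Approximation Scheme for the weighted completion time minimization problem on two-parallel capacitated machines', *RAIRO Operations Research*, Vol. 51, No. 4, pp.1177–1188.

Kellerer, H. and Pferschy, U. (2004) 'Improved dynamic programming in connection with an FPTAS for the knapsack problem', *Journal of Combinatorial Optimization*, Vol. 8, pp.5–11.

Kellerer, H. and Strusevich, V.A. (2010) 'Fully polynomial approximation schemes for a symmetric quadratic knapsack problem and its scheduling applications', *Algorithmica*, Vol. 57, pp.769–795.

Kellerer, H. and Strusevich, V.A. (2013) 'Fast approximation schemes for Boolean programming and scheduling problems related to positive convex half-product', *European Journal of Operational Research*, Vol. 228, No. 1, pp.24–32.

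Lee, C-Y. and Liman, S.D. (1993) 'Capacitated two-parallel machines scheduling to minimize sum of job completion times', *Discrete Applied Mathematics*, Vol. 41, pp.211–222.

Liao, C-J., Chao, C-W. and Lin, C-H. (2009) 'Minimizing the sum of job completion times on capacitated two-parallel machines', *European Journal of Operational Research*, Vol. 197, pp.475–481.

Schmidt, G. (2000) 'Scheduling with limited machine availability', *European Journal of Operational Research*, Vol. 121, pp.1–15.

Smith, W.E. (1956) 'Various optimizers for single-stage production', *Naval Research Logistics Quarterly*, Vol. 3, pp.59–66.

Xu, Z. (2012) 'A strongly polynomial FPTAS for the symmetric quadratic knapsack problem', *European Journal of Operational Research*, Vol. 218, pp.377–381.
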